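# An exact criterion for the spectral convergence of graph Laplacians on point clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bottom of the spectrum of the graph Laplacian of $n$ independent samples from a density on a Lipschitz domain in $\mathbb R^d$, for every bandwidth $\varepsilon_n\to0$ with $n\varepsilon_n^d\to\infty$. After rescaling, the lowest eigenvalues are asymptotically the eigenvalues of the continuum operator merged with the degrees of the vertices. We deduce that the conclusions of the consistency theorem of García Trillos and Slepčev hold in probability if and only if both $n\varepsilon_n^d$ and the smallest rescaled degree diverge. The degree condition is equivalent to the vanishing of an explicit integral. The results cover all log-concave kernels and all kernels with tails no lighter than $e^{-Kt^d}$, and an example shows that some condition on the kernel is needed. We also treat the eigenvalues of normalized Laplacians.

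## 1. Introduction

Spectral clustering embeds a data set in a Euclidean space by the first eigenvectors of a graph Laplacian, and then applies $k$-means [14]. For a sample of size $n$ in $\mathbb R^d$, the graph depends on a kernel $\eta$ and a bandwidth $\varepsilon_n$. A typical vertex has of order
$$N_n:=n\varepsilon_n^d$$
neighbors within distance $\varepsilon_n$. Small bandwidths reduce the cost of the method, so one wants to know exactly which bandwidths retain the spectral information of the underlying distribution.

Early consistency results are due to Belkin and Niyogi [2] and to von Luxburg, Belkin and Bousquet [15]. García Trillos and Slepčev [12] proved that eigenvalues, eigenvectors and clusters converge if $N_n\gg\log n$ for $d\ge3$, and if $N_n\gg(\log n)^{3/2}$ for $d=2$. The extra factor in dimension two was removed by Müller and Penrose [16] for Cheeger cuts, and by Calder and García Trillos [4] for spectra on closed manifolds. Error estimates appear in [4, 6, 9, 10]. These estimates require at least $N_n\ge C\log n$ with a large constant $C$.

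Sparser graphs have been studied for stationary point processes. Braides and Caroccia [3] found the $\Gamma$-limit of the Dirichlet energy of a planar Poisson cloud. Armstrong and Venkatraman [1] obtained optimal rates for the Dirichlet spectrum of the percolation cluster of a homogeneous Poisson cloud, at every supercritical intensity. For the kernels $e^{-t^\alpha}$, Caputo and Faggionato [5] showed that the order of the spectral gap changes at $\alpha=d$.

Here we study the Laplacian of the whole sample, with nonuniform density and Lipschitz boundary. We describe its lowest eigenvalues above, below and inside the critical window of bandwidths (Theorem 1.2). This replaces the sufficient condition of [12] by a necessary and sufficient one (Theorem 1.3).

### 1.1. Graph Laplacians of point clouds

Throughout, $d\ge2$ and $D\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary. The probability measure $\nu$ has a continuous density $\rho:D\to[m,M]$, where $m>0$. The points $x_1,x_2,\dots$ are independent with law $\nu$, and $\nu_n$ is the empirical measure of $V_n=\{x_1,\dots,x_n\}$. We always assume that $\varepsilon_n\to0$ and that the profile $\eta:[0,\infty)\to[0,\infty)$ satisfies the conditions of [12]:

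- **(K1)** $\eta$ is positive and continuous at the origin;
- **(K2)** $\eta$ is non-increasing;
- **(K3)** $\int_0^\infty\eta(t)t^{d+1}dt<\infty$.

Fix $a\in(0,1]$ with $\eta(a)>0$, and put $\sigma_\eta=\int\eta(|z|)z_1^2\,dz$ and $\beta_\eta=\int\eta(|z|)\,dz$. The rescaled weights, Laplacian and degrees are
$$w_n(t)=\frac{2\eta(t/\varepsilon_n)}{n\varepsilon_n^{d+2}},\qquad \Delta_nu(x)=\sum_{y\in V_n}w_n(|x-y|)\big(u(x)-u(y)\big),\qquad \deg(x)=\sum_{y\in V_n\setminus\{x\}}w_n(|x-y|).$$
Thus $\Delta_n$ is $2/(n\varepsilon_n^2)$ times the unnormalized Laplacian of [12], and the degrees are its diagonal entries. Its eigenvalues are denoted by $\lambda_1(\Delta_n)\le\lambda_2(\Delta_n)\le\cdots$.

The continuum operator is $\mathcal Lu=-\rho^{-1}\operatorname{div}(\rho^2\nabla u)$ with Neumann boundary conditions. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$, with eigenfunctions $u_1,u_2,\dots$ orthonormal in $L^2(\nu)$.

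### 1.2. From the discrete to the continuum setting

By [11], almost surely there are maps $T_n:D\to V_n$ that push $\nu$ forward to $\nu_n$ and satisfy, for large $n$,
$$\|T_n-\mathrm{Id}\|_\infty\le n^{-1/d}\log n.\tag{1.1}$$
Functions $f_n$ on $V_n$ converge to $f$ in the $TL^2$ sense of [12] exactly when $f_n\circ T_n\to f$ in $L^2(\nu)$. Under the bandwidth condition recalled above, Theorem 1.2 of [12] gives the following statements almost surely, for every $k$.

- **(S1)** $\lambda_k(\Delta_n)\to\sigma_\eta\lambda_k$.
- **(S2)** Unit eigenvectors for $\lambda_k(\Delta_n)$ are precompact in $TL^2$, and their limits are unit eigenfunctions for $\lambda_k$.
- **(S3)** Suppose $f_n\to f$ in $TL^2$. The projections of $f_n$ onto the span of the eigenvectors with indices in $\{j:\lambda_j=\lambda_k\}$ converge in $TL^2$ to the projection of $f$ onto the eigenspace of $\lambda_k$.
- **(S4)** Cluster $V_n$ by optimal $k$-means applied to the first $k$ eigenvectors. The restrictions of $\nu_n$ to the clusters are weakly precompact. Each limit consists of the restrictions of $\nu$ to clusters obtained in the same way from orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_k$.

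We say that these statements hold *in probability* if every subsequence has a further subsequence along which they hold almost surely.

### 1.3. Eigenvalues, eigenvectors and clusters: the unnormalized case

Let $\psi(v)=\sup\{t:\eta(t)\ge e^{-v}\}$. We use one more condition on the kernel.

- **(K4)** For some $K>0$, either **(a)** $\eta(t)\ge e^{-Kt^d}$ for all large $t$, or **(b)** $\psi(v+1)\le(1+K/v)\psi(v)$ for all large $v$.

**Remark 1.1.** Alternative (a) covers polynomial, exponential and Gaussian tails. Alternative (b) holds for every log-concave profile, because $\psi$ is then concave. This includes the indicator, triangular, Epanechnikov and truncated Gaussian kernels, and $e^{-t^\alpha}$ for $\alpha\ge1$. It also holds for every profile supported in $[0,1]$ with $\eta(t)\ge e^{-C/(1-t)}$ as $t\uparrow1$.

List the numbers
$$\sigma_\eta\lambda_1,\ \sigma_\eta\lambda_2,\ \dots\qquad\text{and}\qquad\deg(x_1),\dots,\deg(x_n)$$
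together in non-decreasing order, and call the result $\mu_1^{(n)}\le\mu_2^{(n)}\le\cdots$. Associate $u_j$ with the entry $\sigma_\eta\lambda_j$, and $\mathbf 1_{\{x\}}\circ T_n$ with the entry $\deg(x)$.

Let $\Pi_k^{(n)}$ be the orthogonal projection in $L^2(\nu)$ onto the span of the functions associated with the first $k$ entries. Let $P_k^{(n)}$ be the projection onto the span of the first $k$ eigenvectors of $\Delta_n$, composed with $T_n$.

**Theorem 1.2** (The bottom of the spectrum). *Assume (K4), that $\rho$ extends continuously to $\overline D$, and that $N_n\to\infty$. Then for every $k$, in probability,*

1. $\lambda_k(\Delta_n)-\mu_k^{(n)}\to0$;
2. $\big(\mu_{k+1}^{(n)}-\mu_k^{(n)}\big)\,\|P_k^{(n)}-\Pi_k^{(n)}\|\to0$.

Define the *effective radius* $R_n$ and the integral $I_n$ by
$$R_n=\sup\big(\{a\varepsilon_n\}\cup\{t:w_n(t)\ge1\}\big),\qquad I_n=n\int_De^{-n\nu(B(x,R_n))}\,d\nu(x).\tag{1.2}$$

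**Theorem 1.3** (Criterion for convergence). *Assume (K4) and that $\rho$ extends continuously to $\overline D$. For any sequence $\varepsilon_n\to0$, the following are equivalent.*

1. *(S1)–(S4) hold in probability.*
2. *(S1) holds in probability.*
3. *$N_n\to\infty$, and $\min_{x\in V_n}\deg(x)\to\infty$ in probability.*
4. *$N_n\to\infty$ and $I_n\to0$.*

Condition 4 is deterministic and gives explicit thresholds. Let $\omega_d$ be the volume of the unit ball.

**Corollary 1.4.** *Assume the hypotheses of Theorem 1.2 and that $\partial D$ is of class $C^1$. Suppose that $\omega_dnR_n^d/\log n\to c\in[0,\infty]$, and put*
$$c_*=\max\Big\{\frac1{\min_{\overline D}\rho},\ \frac{2-2/d}{\min_{\partial D}\rho}\Big\}.$$
*If $c>c_*$, then (S1)–(S4) hold in probability. If $c<c_*$, then $\lambda_k(\Delta_n)\to0$ in probability for every $k$.*

For a profile with support $[0,1]$, the transition is thus at $N_n\sim c_*\omega_d^{-1}\log n$. For $\eta(t)=e^{-t^\alpha}$ with $\alpha>d$, it is at
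$$N_n\sim c_*\omega_d^{-1}(d/2)^{d/\alpha}(\log n)^{1-d/\alpha}.$$

The proofs use an almost sure result that needs only the assumptions of Subsection 1.1. Let $\mathcal G_n(s)$ be the graph on $V_n$ joining points at distance less than $s$, and let $\mathcal C_n(s)$ be its largest component. Put $b_n=e^{\sqrt{\log n}}$.

Call a deterministic sequence $s_n$ *admissible* if $\inf_ns_n/\varepsilon_n>0$ and if $w_n\ge b_n$ on $[0,s_n)$ for all large $n$ with $N_n\le\log^2n$. The sequence $a\varepsilon_n$ is admissible.

**Theorem 1.5** (The giant component). *Let $N_n\to\infty$ and let $s_n$ be admissible. Almost surely, (S1)–(S4) hold for the Laplacian with weights $w_n$ on the vertex set $\mathcal C_n(s_n)$, equipped with its empirical measure. In particular, they hold almost surely for $\Delta_n$ itself if $ns_n^d\ge C_0\log n$, where $C_0=C_0(d,D,m,M)$.*

Condition (K4) cannot be dropped from Theorems 1.2 and 1.3.

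**Proposition 1.6.** *Let $\nu$ be uniform on $(0,1)^d$. There are a kernel satisfying (K1)–(K3) and bandwidths satisfying condition 3 of Theorem 1.3 such that $\lambda_2(\Delta_n)\to0$ in probability along a subsequence.*

### 1.4. Eigenvalues: the normalized case

As in [12], the normalization includes the self-weight. Set
$$\mathfrak m(x)=\frac1{N_n}\sum_{y\in V_n}\eta\Big(\frac{|x-y|}{\varepsilon_n}\Big)=\frac{\eta(0)}{N_n}+\frac{\varepsilon_n^2}2\deg(x).\tag{1.3}$$
Then $\overline\Delta_n=\mathfrak m^{-1}\Delta_n$ is $2/\varepsilon_n^2$ times the random walk Laplacian, which has the same eigenvalues as the symmetric normalized Laplacian. Let $\tau_1\le\tau_2\le\cdots$ be the Neumann eigenvalues of $-\rho^{-2}\operatorname{div}(\rho^2\nabla\,\cdot\,)$. Define $\overline I_n$ by (1.2) with $N_nw_n$ in place of $w_n$.

**Theorem 1.7.** *Assume the hypotheses of Theorem 1.2. Let $\overline\mu_k^{(n)}$ be the $k$-th smallest of the numbers $\sigma_\eta\tau_j/\beta_\eta$, $j\ge1$, and $\deg(x)/\mathfrak m(x)$, $x\in V_n$. Then $\lambda_k(\overline\Delta_n)-\overline\mu_k^{(n)}\to0$ in probability for every $k$. Moreover, $\lambda_k(\overline\Delta_n)\to\sigma_\eta\tau_k/\beta_\eta$ in probability for all $k$ if and only if $\overline I_n\to0$.*

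### 1.5. Discussion

Theorem 1.3 leaves no gap between the necessary and the sufficient condition, even in lower order terms. Theorem 1.2 shows how convergence fails: each vertex of bounded rescaled degree inserts one eigenvalue into the spectrum.

The closest analogue we know is for independent conductances on $\mathbb Z^d$. There Flegel [7] and Flegel, Heida and Slowik [8] established a dichotomy between localization at sites of small degree and homogenization. Theorem 1.2 concerns the dependent weights of a point cloud, and it includes the window in which both kinds of eigenvalues are present. The constant $c_*$ is Penrose's connectivity constant [17], and integrals of the form $I_n$ are used in [19].

Compared with [12], Theorems 1.2 and 1.3 additionally assume (K4) and continuity of $\rho$ up to the boundary, and they are statements in probability. Theorem 1.5 has none of these restrictions. The necessity in Theorem 1.3 concerns the limit in (S1). For bounded $N_n$, a different, homogenized limit is possible, as in [1].

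### 1.6. Outline of the approach

When $N_n=o(\log n)$, the maps $T_n$ move points much farther than $\varepsilon_n$, so the comparison of energies in [12] is not available. We instead average over well populated cells and extend across the remaining holes. As in the homogenization of perforated domains [13], the extension is bounded in $W^{1,p}$ for some $p<2$. This suffices for compactness on the giant component.

We then show that, in the critical window, the only small components weakly attached to the rest of the graph are single vertices. The counting follows the scheme of Penrose [17] and Penrose and Yang [18], adapted to weighted cuts and Lipschitz boundaries. Finally, we decouple these vertices from the giant component.

Section 2 contains preliminaries, Section 3 proves Theorem 1.5, and Section 4 studies the small components. Sections 5 and 6 treat the unnormalized and normalized Laplacians.

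## 2. Preliminaries

### 2.1. Notation and variational convergence

The constants $c,C>0$ do not depend on $n$, and we often omit the subscript $n$. "With high probability" means with probability tending to one. For $A\subset V_n$, put
$$G_n(u;A)=\frac1{2n}\sum_{x,y\in A}w(|x-y|)\big(u(x)-u(y)\big)^2,\qquad G_n(u)=G_n(u;V_n)=\langle\Delta_nu,u\rangle_{\nu_n}.$$
Let $G(u)=\int_D|\nabla u|^2\rho^2dx$ for $u\in H^1(D)$, and $G(u)=\infty$ otherwise.

The following deterministic implication is proved in [12, Sections 3.1–3.3]. It is written there for the full sample, but its proof uses only the properties listed here.

**Proposition 2.1.** *Consider weighted graphs on finite subsets of $D$ whose empirical measures converge weakly to $\nu$. Suppose that the quadratic forms of their Laplacians $\Gamma$-converge in $TL^2$ to $\sigma_\eta G$. Suppose also that sequences with bounded norm and bounded energy are precompact in $TL^2$. Then (S1)–(S4) hold.*

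We have $ct^d\le\nu(B(x,t))\le Ct^d$ for $x\in\overline D$ and $t\le1$. Apply Chernoff's bound to grid cubes of side $n^{-1/d}$, followed by the Borel–Cantelli lemma. This gives, almost surely for large $n$,
$$\#\big(V_n\cap B(x,t)\big)\le Cnt^d\log n\qquad\text{for all }x\text{ and all }t\ge n^{-1/d}.\tag{2.1}$$

Along the indices with $N>\log^2n$, Theorems 1.2 and 1.5 of [12] give (S1)–(S4) and the convergence $\lambda_k(\overline\Delta_n)\to\sigma_\eta\tau_k/\beta_\eta$. Along these indices we also have $I_n,\overline I_n\to0$. Moreover, almost surely for large $n$, $\min\deg\ge c\varepsilon^{-2}$ by Chernoff's bound, and $\mathcal G_n(s_n)$ is connected for admissible $s_n$ by Lemma 2.5(iii) below.

All our theorems therefore hold along these indices, and in their proofs we may assume
$$N\le\log^2n.\tag{2.2}$$

### 2.2. Geometry of Lipschitz domains

A *chart* is a bi-Lipschitz map from $(0,1)^d$ onto an open set $U\subset D$. By compactness, there are $r_0>0$, a finite atlas of charts and a finite family of Lipschitz epigraphs with the following property. For each $x\in\overline D$, the set $D\cap B(x,r_0)$ lies in the image of one of the charts, and it equals $\Omega\cap B(x,r_0)$ for one of the epigraphs $\Omega$. Each epigraph has its own vertical direction. At interior points we use a half-space containing $D$.

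The next lemma is a version for Lipschitz boundaries of [18, Lemmas 2.2 and 2.5].

**Lemma 2.2.** *Let $\Omega=\{(y',y_d):y_d>g(y')\}$ with $g$ Lipschitz, and let $r>0$.*

(i) *If $x,x'\in\overline\Omega$ and $x'_d\ge x_d$, then the set $Y=\{y\in\Omega\cap B(x',r)\setminus B(x,r):y_d>x_d\}$ has volume at least $cr^{d-1}\min\{r,|x-x'|\}$.*

(ii) *Let $A\subset\overline\Omega$ be compact with $\operatorname{diam}A\ge\delta r$, where $\delta\in(0,1)$, and let $x$ be a lowest point of $A$. Then $E=\{y\in\Omega\setminus A:\operatorname{dist}(y,A)<r\}$ satisfies*
$$|E|\ge|\Omega\cap B(x,r)|+c_\delta r^d.$$

*Proof.* (i) Let $\xi=x'-x\neq0$ and $\mathcal K=\{z:z_d>\operatorname{Lip}(g)|z'|\}$. Then $x'+\mathcal K\subset\Omega\cap\{y_d>x_d\}$.

For a small $\alpha$ depending only on $\operatorname{Lip}(g)$, the ball of radius $\alpha/2$ about $e_d+\alpha\xi/|\xi|$ lies in $\mathcal K\cap B(0,2)$. The directions $\vartheta$ of its points form a set of surface measure at least $c$. They satisfy $\vartheta\cdot\xi\ge\alpha|\xi|/4$, because $\xi_d\ge0$. Since $|\xi+t\vartheta|\ge t+\vartheta\cdot\xi$, we have $x'+t\vartheta\in Y$ whenever $r-\frac\alpha4\min\{r,|\xi|\}<t<r$. Integration in polar coordinates proves (i).

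(ii) Take $x=0$ and $r=1$. Choose $x'\in A$ with $|x'|\ge\delta/2$, and let $Y$ be as in (i). Below the plane $\{y_d=0\}$, the set $E$ contains $\Omega\cap B(0,1)$.

Let $l_E,l_B,l_Y$ be the lengths of the intersections of the half-line $\{(y',t):t>0\}$ with $E$, $\Omega\cap B(0,1)$ and $Y$. If the vertical line over $y'$ misses $A$, then $l_E\ge l_B+l_Y$. Otherwise, $E$ contains the open unit segment above the highest point of $A$ on this line, so
$$l_E\ge1\ge l_B+\tfrac12\min\{1,|y'|^2\}.$$
As $l_Y\le2$, in both cases $l_E-l_B\ge\frac14\min\{1,|y'|^2\}\,l_Y$. The integral of the right side is at least $c_\delta$, since $0\le l_Y\le2$ and $\int l_Y\,dy'\ge c\delta$. ∎

### 2.3. Holes in a lattice

Two sites of $\mathbb B=\{1,\dots,L\}^d$ are *adjacent*, written $z\sim z'$, if $\|z-z'\|_\infty=1$. For $H\subset\mathbb B$, let $\partial H$ be the set of sites of $\mathbb B\setminus H$ adjacent to $H$. The following lemma is standard. The parity argument in its proof is due to Timár [20].

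**Lemma 2.3.** *Suppose all components of $F\subset\mathbb B$ have fewer than $L/2$ sites. Then $F$ is covered by disjoint, mutually nonadjacent sets $H$, called holes, with two properties. Each $\partial H$ is nonempty and connected. Each $H$ contains a component $A$ of $F$ and lies in a box with at most $|A|$ sites per side.*

*Proof.* Let $A$ be a component of $F$. The complement of its bounding box is connected and contains more than half of $\mathbb B$. Let $\hat A$ be the complement of the unique component of $\mathbb B\setminus A$ containing more than half of $\mathbb B$. Both $\hat A$ and $\hat A^c$ are connected. Every site of $\partial\hat A$ is adjacent to $A$, and hence lies outside $F$.

Another component $A'$ lies either in $\hat A$ or in $\hat A^c$. If $A'\subset\hat A$, then $\hat A^c$ avoids $A'$, so $\hat A'\subset\hat A$. If neither $A'\subset\hat A$ nor $A\subset\hat A'$, then the connected set $\hat A\cup\partial\hat A$ avoids $A'$ and meets the complement of $\hat A'$, so it avoids $\hat A'$. We take the maximal sets $\hat A$ as the holes.

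Suppose that $\partial H$ splits into nonempty, nonadjacent parts $P_1,P_2$. Every triangle contains an even number of edges from $H$ to $P_1$. Triangles generate the cycle space of $\mathbb B$ modulo two, so the same holds for every cycle. But $H$ and $H^c$ are connected, so some cycle leaves $H$ once through $P_1$ and returns once through $P_2$. This is a contradiction. ∎

### 2.4. Random geometric graphs

Let $s=s_n$ satisfy
$$ns^d\to\infty,\qquad ns^d\le\log^2n.\tag{2.3}$$
Fix a chart with image $U$ and a small $\kappa\in(0,1/2)$. Put $L=\lceil1/(\kappa s)\rceil$ and $h=1/L$. The chart maps the grid cubes of side $h$ to *cells* $Q_z$, $z\in\mathbb B$, with $\nu(Q_z)\asymp s^d$.

We take $\kappa$ so small that points in equal or adjacent cells are at distance less than $s$. There is a constant integer $J$ such that points of $U$ at distance less than $s$ lie in cells at lattice distance at most $J$.

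Call $z$ *poor* if $Q_z$ contains fewer than $(1-\kappa)n\nu(Q_z)$ sample points. Let $F$ be the set of sites within distance $J$ of a poor site.

**Lemma 2.4.** *Almost surely, for large $n$, every component of $F$ has at most $j_n=C\log n/(ns^d)$ sites. In particular, $F=\emptyset$ if $j_n<1$. Moreover, for every $\gamma\ge1$, the holes of Lemma 2.3 satisfy $h^d\sum_H|H|^\gamma\to0$ almost surely.*

*Proof.* Suppose $E\subset F$. Among the at most $(2J+1)^d|E|$ sites within distance $J$ of $E$, at least $(2J+1)^{-d}|E|$ are poor. The union $Q$ of their cells contains fewer than $(1-\kappa)n\nu(Q)$ points. For a given $Q$, this has probability at most $e^{-\kappa^2n\nu(Q)/2}$. There are at most $C^{|E|}$ choices of $Q$, so
$$\mathbb P(E\subset F)\le\pi_n^{|E|},\qquad\pi_n=e^{-cns^d}.$$
There are at most $L^dC^j$ connected sets with $j$ sites, and $L^d\le n$. Hence a component with more than $j_n$ sites exists with probability at most $n^{-2}$.

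Let $Y=\sum_A(|A|/\log n)^\gamma$, the sum being over components with $|A|\le\log n$. Use $e^t\le1+2t$ on $[0,1]$ and expand the product. Since distinct components are disjoint,
$$\mathbb Ee^Y\le\prod_{E\text{ connected}}\Big(1+\frac{2|E|^\gamma\pi_n^{|E|}}{\log^\gamma n}\Big)\le\exp\Big(\frac{C\pi_nL^d}{\log^\gamma n}\Big).$$
Markov's inequality and the Borel–Cantelli lemma give
$$h^d\sum_A|A|^\gamma\le C\pi_n+2h^d\log^{\gamma+1}n\to0.$$
Since $|H|\le|A|^d$ and $\gamma$ is arbitrary, the lemma follows. ∎

Let $\mathbb S$ be the set of sites lying in no hole. The sample points in the cells of $\mathbb S$ form the *backbone* of the chart. We use only countably many charts and values of $\kappa$, so one null set serves for all of them. Put $t_n=n^{-1/d}\log^3n$.

**Lemma 2.5.** *Assume (2.3). Almost surely, $\nu_n(\mathcal C_n(s))\to1$, and the following hold for large $n$.*

(i) *Every component of $\mathcal G_n(s)$ other than $\mathcal C_n(s)$ has diameter at most $\ell=Cs\,(1+\log n/(ns^d))$.*

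(ii) *Any $x,y\in\mathcal C_n(s)$ with $|x-y|\le2t_n$ are joined by a path of $\mathcal G_n(s)$ inside $B(x,Ct_n)$.*

(iii) *If $ns^d\ge C_0\log n$, then $\mathcal G_n(s)$ is connected.*

*Proof.* Join two sites of $\mathbb S$ by a shortest lattice path, and replace each passage through a hole $H$ by a path in $\partial H$. The new path lies in $\mathbb S$, within distance $j_n+1$ of the old one. Its cells are nonempty. Thus the backbone is connected in $\mathcal G_n(s)$. It also comes within $Cs(1+j_n)$ of every point of $U$.

Call a component *large* if its diameter exceeds $\ell$. Let $x$ lie in a large component, and take any chart of the atlas with $D\cap B(x,r_0/2)\subset U$. Suppose the cell of $x$ lies in a hole $H$. If the constant in $\ell$ is large, some path from $x$ leaves the cells of $H$.

The last vertex before the first exit lies in a cell within distance $J$ of some $z\in\partial H$. No site within distance $J$ of $z$ is poor, so this vertex is joined to $Q_z$ through nonempty cells. Hence $x$ is joined to the backbone inside $B(x,C\ell)$.

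It follows that vertices of large components at distance less than $r_0/2$ are connected to each other. The backbones lie in large components and are $o(1)$-dense in the connected set $D$. So there is exactly one large component, and it satisfies (ii) because $\ell\le t_n$.

By Lemma 2.4, the backbone has $\nu_n$-measure at least $(1-\kappa)\nu(U)-o(1)$, whereas $\nu_n(U)\to\nu(U)$. Letting $\kappa\to0$ shows that the large component has measure tending to one. It is therefore $\mathcal C_n(s)$. Under the hypothesis of (iii), $F$ is empty for each chart of the atlas, so every vertex lies in a backbone. ∎

## 3. Convergence of the spectra on the giant component

In this section $N\to\infty$, (2.2) holds, $s$ is admissible and $\mathcal C=\mathcal C_n(s)$. By Lemma 2.5(iii), replacing $s$ by $\min\{s,(n^{-1}\log^2n)^{1/d}\}$ does not change $\mathcal C$ for large $n$. We may therefore assume (2.3). Functions on $\mathcal C$ are extended by zero to $V_n$.

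**Proposition 3.1.** *The following statements hold almost surely.*

(a) *For large $n$, all $u:\mathcal C\to\mathbb R$ and all $g:V_n\to[0,\infty)$,*
$$\int gu^2\,d\nu_n\le C\big(\|g\|_{L^d(\nu_n)}+b_n^{-1/2}\|g\|_\infty\big)\big(G_n(u;\mathcal C)+\|u\|_{\nu_n}^2\big).$$

(b) *Every sequence $f_n:\mathcal C\to\mathbb R$ with $G_n(f_n;\mathcal C)+\|f_n\|_{\nu_n}^2$ bounded is precompact in $TL^2$.*

(c) *If $f_n:\mathcal C\to\mathbb R$ converges to $f$ in $TL^2$, then $\liminf G_n(f_n;\mathcal C)\ge\sigma_\eta G(f)$.*

(d) *For every polynomial $\phi$, $G_n(\phi)\to\sigma_\eta G(\phi)$.*

*Proof.* **Step 1: extension across holes.** Fix $a'\in(0,a]$ with $a'\varepsilon\le s$. Carry out the construction of Subsection 2.4 at the radius $a'\varepsilon$, in any chart. The backbone is connected in $\mathcal G_n(s)$ and has diameter at least $c$, so it lies in $\mathcal C$.

For $z\in\mathbb S$, let $\tilde u_z$ be the mean of $u$ over $V_n\cap Q_z$. On each hole $H$, let $\tilde u$ be constant and equal to its value at a chosen site of $\partial H$. We regard $\tilde u$ as a piecewise constant function on $U$.

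Cells of $\mathbb S$ contain at least $cnh^d$ points, and $h\asymp\varepsilon$. Jensen's inequality gives
$$\sum_{z\sim z',\ z,z'\in\mathbb S}|\tilde u_z-\tilde u_{z'}|^2\le Ch^{2-d}G_n(u;\mathcal C).\tag{3.1}$$
Let $e_H$ be the part of this sum with $z,z'\in\partial H$. A site belongs to at most $3^d$ such boundaries, so $\sum_He_H$ obeys the same bound. Since $\partial H$ is connected, the jump of $\tilde u$ across each of the at most $3^d|H|$ edges leaving $H$ is at most $(3^d|H|e_H)^{1/2}$.

Put $p=2d/(d+1)\in(1,2)$. By Hölder's inequality, the sum of the $p$-th powers of all these jumps is at most
$$C\sum_H|H|^{1+p/2}e_H^{p/2}\le C\Big(\sum_H|H|^{\frac{2+p}{2-p}}\Big)^{1-p/2}\Big(\sum_He_H\Big)^{p/2}.$$
We apply Lemma 2.4 to the first factor, and Hölder's inequality and (3.1) to the edges inside $\mathbb S$. The result is
$$h^{d-p}\sum_{z\sim z'}|\tilde u_z-\tilde u_{z'}|^p\le CG_n(u;\mathcal C)^{p/2}.\tag{3.2}$$

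In the coordinates of the chart, let $\hat u$ interpolate the values $\tilde u_z$ multilinearly between the centers of the cells. In the outer half-cells, extend it by nearest-point projection. By (3.2) and the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$,
$$\|\nabla\hat u\|_{L^p(U)}^2\le CG_n(u;\mathcal C),\qquad\|\hat u-\tilde u\|_{L^2(U)}^2\le Ch\,G_n(u;\mathcal C).\tag{3.3}$$

**Step 2: comparison with $u$.** By (2.1), the paths of Lemma 2.5(ii) can be taken to have at most $\log^Cn$ edges, and each edge is used by at most $\log^Cn$ of them. All their edges have weight at least $b_n$. The Cauchy–Schwarz inequality gives
$$\frac1n\sum_{x,y\in\mathcal C,\ |x-y|\le2t_n}\big(u(x)-u(y)\big)^2\le\frac{\log^Cn}{b_n}\,G_n(u;\mathcal C).\tag{3.4}$$
For $y\in U$, the number $\tilde u(y)$ is an average of values of $u$ at points of $\mathcal C$ within $t_n$ of $y$. By (1.1), these points are within $2t_n$ of $T_n(y)$. So (3.3) and (3.4) give, for large $n$,
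$$\int_{U\cap T_n^{-1}(\mathcal C)}|u\circ T_n-\hat u|^2d\nu\le b_n^{-1/2}G_n(u;\mathcal C).\tag{3.5}$$

**Step 3: compactness.** The Sobolev conjugate of $p$ is $p^*=2d/(d-1)>2$. The Sobolev–Poincaré inequality and (3.3) bound $\hat u$ minus its mean in $L^{p^*}(U)$. Since $\nu(T_n^{-1}(\mathcal C))=\nu_n(\mathcal C)\to1$, estimate (3.5) then bounds the mean. Hence
$$\|\hat u\|_{W^{1,p}(U)}^2+\|\hat u\|_{L^{p^*}(U)}^2\le C\big(G_n(u;\mathcal C)+\|u\|_{\nu_n}^2\big).\tag{3.6}$$
Part (a) follows from (3.5), (3.6) and Hölder's inequality, after summing over the atlas.

For a sequence as in (b), the same estimates give $f_n\circ T_n-\hat f_n\to0$ in $L^2(U)$. The embedding $W^{1,p}(U)\subset L^2(U)$ is compact, which proves (b). It also follows that every limit lies in $W^{1,p}(U)$.

**Step 4: liminf inequality.** We may assume that the energies are bounded. Let $U$ be an open dyadic cube with closure in $D$, with its affine chart, and put $\rho_U=\inf_U\rho$. The cells are cubes of side $h'$, where $h'\le\zeta\varepsilon$ and $h'/\varepsilon\to\zeta$ for a constant $\zeta$ proportional to $\kappa$.

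For $j\in\mathbb Z^d$, put $D_j\tilde f_n=(\tilde f_n(\cdot+h'j)-\tilde f_n)/h'$. Let $\chi_j$ be the indicator of the union of the cells $Q_z$ with $z,z+j\in\mathbb S$. Jensen's inequality gives
$$G_n(f_n;\mathcal C\cap U)\ge(1-\kappa)^2\rho_U^2\Big(\frac{h'}\varepsilon\Big)^{d+2}\sum_j\eta\big(\zeta|j|+\zeta\sqrt d\big)\int_U\chi_j|D_j\tilde f_n|^2dx.$$

By Step 3 and (3.3), $\tilde f_n\to f$ in $L^2(U)$. For fixed $j$, the functions $D_j\tilde f_n$ are locally bounded in $L^p$ by (3.2), and $\chi_j\to1$ in measure by Lemma 2.4. Since $p>1$, it follows that $\chi_jD_j\tilde f_n\to j\cdot\nabla f$ in distributions. Lower semicontinuity of the $L^2$ norm yields
$$\liminf_nG_n(f_n;\mathcal C\cap U)\ge(1-\kappa)^2\rho_U^2\int_U\sum_j\zeta^d\eta\big(|\zeta j|+\zeta\sqrt d\big)(\zeta j\cdot\nabla f)^2dx.$$
Let $\kappa\to0$. Since $\eta$ is continuous almost everywhere, Fatou's lemma gives the lower bound $\sigma_\eta\rho_U^2\int_U|\nabla f|^2$. Summing over finite families of disjoint cubes and using the continuity of $\rho$ proves (c).

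**Step 5: convergence on polynomials.** Write $G_n(\phi)=n^{-2}\sum_{i\ne j}\Psi(x_i,x_j)$, where
$$\Psi(x,y)=\varepsilon^{-d-2}\eta(|x-y|/\varepsilon)\big(\phi(x)-\phi(y)\big)^2.$$
By dominated convergence, for any sequence $\varepsilon_n\to0$,
$$\mathbb EG_n(\phi)\to\sigma_\eta G(\phi).\tag{3.7}$$
The centered kernel $\Psi_0=\Psi-\mathbb E\Psi(x_1,x_2)$ satisfies $|\Psi_0|\le C\varepsilon^{-d}\le Cn$ and $\sup_x\int|\Psi_0(x,y)|\,d\nu(y)\le C$.

Each term in the fourth central moment of $G_n(\phi)$ corresponds to a multigraph with four edges. The term vanishes if some edge shares no vertex with the others. Thus only multigraphs with at most two components contribute.

In a component with $l$ vertices and $e$ edges, integrate along a spanning tree and bound the other factors by $Cn$. After summing over labels, the component contributes at most $Cn^ln^{e-l+1}=Cn^{e+1}$. The fourth central moment is therefore $O(n^{-8}n^6)=O(n^{-2})$. The Borel–Cantelli lemma proves (d) for polynomials with rational coefficients, and polarization extends it to all polynomials. ∎

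*Proof of Theorem 1.5.* Recall from [12, Proposition 2.1] that $TL^2$ convergence means weak convergence, together with convergence of second moments, of the laws of $(x,f_n(x))$. Since $\nu_n(\mathcal C)\to1$, convergence with respect to the empirical measure of $\mathcal C$ is thus equivalent to convergence of the extension by zero.

Polynomials are dense in $H^1(D)$, so (d) and a diagonal argument give the limsup inequality. Together with (b) and (c), this verifies the hypotheses of Proposition 2.1. The last assertion follows from Lemma 2.5(iii). ∎

## 4. The vertices outside the giant component

Assume the hypotheses of Theorem 1.2 and (2.2). To cover both kinds of Laplacian, let $\theta=1$ or $\theta=N$, and set
$$v=\log\frac{2\theta}{n\varepsilon^{d+2}}=\Big(\frac2d+o(1)\Big)\log n,\qquad R=\varepsilon\psi(v)=\sup\{t:\theta w(t)\ge1\}.$$
Let $I$ be the integral in (1.2) with radius $R$. For large $n$, it equals $I_n$ if $\theta=1$ and $\overline I_n$ if $\theta=N$.

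Under (K4)(b), iteration gives $\psi(v+j)\le e^{Kj/v}\psi(v)$ for integers $j\ge0$, and $\psi(v-j)\ge e^{-2Kj/v}\psi(v)$ for integers $0\le j\le v/2$. Consequently,
$$\theta w(t)\le e\,(t/R)^{-v/K}\qquad\text{for }t>R,\tag{4.1}$$
$$\theta w(t)\ge A\qquad\text{for }t<R\Big(1-C\frac{1+\log A}{\log n}\Big),\quad1\le A\le n^{1/(2d)}.\tag{4.2}$$
Taking $A=\theta b_n$ shows that, for a suitable constant $C$, the radius
$$s=R\big(1-C/\sqrt{\log n}\big)\tag{4.3}$$
is admissible.

Every subsequence has a further subsequence of one of three types.

- **Case A.** Either (K4)(a) holds, or (K4)(b) holds and $nR^d/\log n\to\infty$.
- **Case B.** (K4)(b) holds, $nR^d=O(\log n)$ and $I\to\infty$.
- **Case C.** (K4)(b) holds, $nR^d=O(\log n)$ and $I=O(1)$.

In Case A there is an admissible $s\le R$ with $ns^d/\log n\to\infty$. Under (b), take (4.3). Under (a), take $s=c\varepsilon(\log n)^{1/d}$ with $c$ small. Lemma 2.5 and Theorem 1.5 then show that, in Case A,
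$$I\to0,\quad\text{and almost surely (S1)–(S4) hold, with }\mathcal C=V_n\text{ and }\min\deg\ge b_n\text{ for large }n.\tag{4.4}$$

In Cases B and C we use two elementary facts. Multiplying $R$ by $1+O(\gamma/\log n)$, with $\gamma=o(\log n)$, changes $n\nu(B(x,R))$ by $O(\gamma)$. Also, $(1-\nu(E))^{n-j}=(1+o(1))e^{-n\nu(E)}$ uniformly for $j,\ n\nu(E)\le\log^Cn$.

### 4.1. Vertices of small degree

**Lemma 4.1.** *In Cases B and C, fix $\Lambda>0$, and let $Z$ be the number of vertices with $\theta\deg(x)\le\Lambda$.*

(i) $\mathbb EZ\le C_\Lambda I$.

(ii) *If $I\to\infty$, then $Z\to\infty$ in probability.*

(iii) *If $\liminf I>0$, then $\liminf\mathbb P(Z\ge1)>0$.*

*Proof.* By (4.2), a vertex counted by $Z$ has no other vertex at distance less than $R(1-C_\Lambda/\log n)$. This gives (i).

Fix $\gamma\ge1$, put $R'=R(1+\gamma/\log n)$, and let $Y$ be the number of isolated vertices of $\mathcal G_n(R')$. Then $\mathbb EY\ge c_\gamma I$.

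Isolated vertices are $R'$-separated, so at most $CY$ pairs of them are at distance less than $2R'$. For more distant pairs, the two balls are disjoint, and the probability that both are empty factorizes up to $1+o(1)$. Thus
$$\mathbb EY^2\le(1+o(1))(\mathbb EY)^2+C\,\mathbb EY.\tag{4.5}$$

Condition on $x_1$ and on its being isolated. By (4.1), the mean of $\theta\deg(x_1)$ is then at most
$$Cn\int_{|z|\ge R'}(|z|/R)^{-v/K}dz\le C\frac{nR^d}v\Big(\frac{R'}R\Big)^{d-v/K}\le Ce^{-c\gamma}$$
for large $n$, with $c,C$ independent of $\gamma$. Let $Y'\le Z$ count the isolated vertices with $\theta\deg\le\Lambda$. Markov's inequality gives
$$\mathbb E(Y-Y')\le Ce^{-c\gamma}\Lambda^{-1}\mathbb EY.$$

If $I\to\infty$, then $Y/\mathbb EY\to1$ in probability by (4.5). Hence $Y'\ge\mathbb EY/4$ with probability at least $1-Ce^{-c\gamma}/\Lambda-o(1)$. Letting $\gamma\to\infty$ proves (ii).

For (iii), choose $\gamma$ so that $\mathbb EY'\ge\mathbb EY/2$. Then $\mathbb P(Y'\ge1)\ge(\mathbb EY)^2/(4\mathbb EY^2)$, which is bounded below by (4.5). ∎

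### 4.2. Small components in the critical window

Consider Case C. Since $I\ge ne^{-CnR^d}$, we have $nR^d\asymp\log n$. Let $s$ be as in (4.3), and put $\mathcal C=\mathcal C_n(s)$ and $O=V_n\setminus\mathcal C$. The components of $\mathcal G_n(s)$ in $O$ are called *small*. Write
$$\operatorname{cut}(S)=\sum_{x\in S,\ y\in V_n\setminus S}w(|x-y|).$$
Summing (4.1) over dyadic shells and using (2.1) gives, almost surely for large $n$,
$$\max_{x\in V_n}\sum_{y\in V_n,\ |y-x|\ge2R}\theta w(|x-y|)\le n^{-c}.\tag{4.6}$$

**Lemma 4.2.** *In Case C, fix $\Lambda\ge1$. The following hold with high probability.*

(i) *Small components have diameter less than $R/2$, and distinct ones are at distance at least $2R$.*

(ii) $\nu_n(O)\le n^{-c}$.

(iii) *Every small component $S$ with $|S|\ge2$ satisfies $\theta\operatorname{cut}(S)>\Lambda|S|^2$.*

*Proof.* Let $\delta\in(0,1/2)$ be a small constant, to be fixed in Step 2. Near a set $S$ of diameter $O(R)$, the domain coincides with one of the epigraphs of Subsection 2.2. The word "lowest" refers to that epigraph. All union bounds below include a sum over the finitely many epigraphs.

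**Step 1: sets of diameter at least $\delta R$.** By Lemma 2.5(i), small components have diameter $O(R)$. Suppose that one of them has diameter at least $\delta R$, or that two are within $2R$ of each other. Then some union $S$ of components satisfies $\delta R\le\operatorname{diam}S\le CR$.

Let $x$ be a lowest point of $S$. Tile the half-space above $x$ by closed cubes of side $\zeta R$, with a corner at $x$. Let $A$ be the intersection of $\overline D$ with the union of the cubes that meet $S$. For given $x$ and fixed $\zeta$, the number of possible sets $A$ is bounded.

Put $r=s-\sqrt d\,\zeta R$. The set $E$ of Lemma 2.2(ii) contains no sample point, since such a point would lie outside $S$ at distance less than $s$ from $S$. For small $\zeta$ and large $n$, that lemma gives
$$|E|\ge|D\cap B(x,R)|+\tfrac12c_\delta R^d.$$
The uniform continuity of $\rho$ now yields $\nu(E)\ge\nu(B(x,R))+cR^d$. Summing over the $n$ choices of $x$, the probability that such an $S$ exists is at most $CIe^{-cnR^d}\to0$. This proves (i), with all diameters less than $\delta R$.

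On this event, a vertex of $O$ has no sample point at a distance in $(\delta R,s)$. A given vertex has this property with probability at most $e^{-cnR^d}$, so Markov's inequality proves (ii).

**Step 2: sets of diameter less than $\delta R$.** Suppose that $S$ violates (iii), and let $j=|S|$. By (2.1), $2\le j\le C\log^2n$. Let $x$ be a lowest point of $S$, let $x'\in S$ be farthest from $x$, and put $t=|x-x'|<\delta R$.

The other $j-2$ points of $S$ lie within distance $t$ of $x$. Apply (4.2) with $A=2\Lambda j^2$. It shows that the remaining $n-j$ sample points avoid $B(x,r_j)\cup B(x',r_j)$, where $r_j=R(1-C\log j/\log n)$. By Lemma 2.2(i),
$$n\nu\big(B(x,r_j)\cup B(x',r_j)\big)\ge n\nu(B(x,R))-C\log j+c_0nR^{d-1}t,$$
with $c_0$ depending only on $d$, $D$ and $m$. The expected number of such configurations is therefore at most
$$Cn^2\iint_{t<\delta R}e^{-n\nu(B(x,R))-c_0nR^{d-1}t}\sum_{j\ge2}j^C\frac{(M\omega_dnt^d)^{j-2}}{(j-2)!}\,d\nu(x')\,d\nu(x).$$
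The series is at most $C\exp(2M\omega_dnt^d)$. Fix $\delta$ with $2M\omega_d\delta^{d-1}\le c_0/2$. The expectation is then at most
$$CI\,n\int_0^\infty e^{-c_0nR^{d-1}t/2}\,t^{d-1}dt\le CI\,(nR^d)^{1-d}\to0.$$
This proves (iii). ∎

### 4.3. Decoupling

Put $\mathcal E(u)=G_n(u)+\|u\|_{\nu_n}^2$.

**Lemma 4.3.** *In Case C, the following holds with high probability. Let $q:O\to[0,\log^2n]$ satisfy $\sum_{x\in S}q(x)\le\operatorname{cut}(S)$ for every small component $S$. Then, for all $u:V_n\to\mathbb R$,*
$$G_n(u)\ge G_n(u;\mathcal C)+\int_Oqu^2\,d\nu_n-b_n^{-1/7}\mathcal E(u).\tag{4.7}$$

*Proof.* Work on the event of Lemma 4.2. Let $X$ be the set of vertices of $\mathcal C$ within $2R$ of $O$. By (2.1), $\nu_n(X)\le n^{-c}$. Proposition 3.1(a) gives
$$\int_Xu^2d\nu_n\le Cb_n^{-1/2}\mathcal E(u).$$

For a small component $S$, consider the pairs $x\in S$, $y\notin S$ with $|x-y|<2R$. In each of them, $y\in X$. By (4.6), their total weight $c_S$ is at least $\operatorname{cut}(S)-|S|n^{-c}$.

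Choose such a pair $(x_S,y_S)$ minimizing $|u(x)-u(y)|$, and let $f$ equal the constant $f_S=u(x_S)-u(y_S)$ on $S$. If there is no such pair, take $f_S=u(x_S)$ for any $x_S\in S$. Then
$$G_n(u)-G_n(u;\mathcal C)\ge\frac1n\sum_Sc_Sf_S^2\ge\int_O(q-n^{-c})f^2\,d\nu_n.\tag{4.8}$$

All pairs inside $S$ have weight at least $b_n$. Using (2.1) once more, we obtain
$$\int_O(u-f)^2d\nu_n\le\frac2{b_n}G_n(u)+\log^Cn\int_Xu^2d\nu_n\le b_n^{-1/3}\mathcal E(u).$$
By the Cauchy–Schwarz inequality, the right side of (4.8) differs from $\int_Oqu^2d\nu_n$ by at most $Cb_n^{-1/6}(\log n)^2\mathcal E(u)$. This proves (4.7). ∎

## 5. The spectra of unnormalized graph Laplacians

In this section $\theta=1$.

### 5.1. Eigenvalues and eigenprojections

*Proof of Theorem 1.2.* It suffices to treat Cases A, B and C separately. In Case A, (4.4) gives $\mu_k^{(n)}=\sigma_\eta\lambda_k$ for large $n$, and both assertions follow from (S1) and (S2).

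In Case B, fix $\Lambda>0$. By Lemma 4.1(ii), with high probability at least $k$ vertices have degree at most $\Lambda$. Since $G_n(u)\le2\int u^2\deg\,d\nu_n$, functions supported on these vertices show that $\lambda_k(\Delta_n)\le2\Lambda$. Thus $\lambda_k(\Delta_n)$ and $\mu_k^{(n)}$ tend to zero for every $k$, which gives both assertions.

Now consider Case C. Fix $\Lambda>\sigma_\eta\lambda_k+1$ and work on the events of Lemmas 4.2 and 4.3.

**Step 1: lower bound.** Take $q=\min\{\deg,\Lambda\}$ on $O$. The condition $\sum_Sq\le\operatorname{cut}(S)$ is immediate for singletons, and it follows from Lemma 4.2(iii) for the other small components.

The form $G_n(u;\mathcal C)+\int_Oqu^2d\nu_n$ is block diagonal. Its eigenvalues are the numbers $q(x)$, $x\in O$, together with the eigenvalues of the Laplacian on $\mathcal C$. The latter converge to $\sigma_\eta\lambda_j$ by Theorem 1.5.

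Vertices of $\mathcal C$ have degree at least $b_n$, while $\mu_k^{(n)}<\Lambda-1$. So the $k$-th eigenvalue of this form is $\mu_k^{(n)}+o(1)$. By (4.7) and the min-max principle,
$$\lambda_k(\Delta_n)\ge\mu_k^{(n)}-o(1).$$

**Step 2: upper bound.** The first $k$ entries of the merged list are $\sigma_\eta\lambda_1,\dots,\sigma_\eta\lambda_i$, for some $i\le k$, and the degrees of $k-i$ vertices. These degrees are less than $\Lambda<b_n$, so the vertices are singleton components. By Lemma 4.2(i) and (4.6), the weights between them are $o(1)$.

Fix $\delta>0$, and choose polynomials $\phi_1,\dots,\phi_k$ within $\delta$ of $u_1,\dots,u_k$ in $H^1(D)$. As test functions, take $\phi_1,\dots,\phi_i$ and the functions $\chi_z=\sqrt n\,\mathbf 1_{\{z\}}$ for the $k-i$ selected vertices $z$. We have $\|\chi_z\|_{\nu_n}=1$, $G_n(\chi_z)=\deg(z)$, and
$$|\langle\phi_j,\chi_z\rangle_{\nu_n}|+|\langle\Delta_n\phi_j,\chi_z\rangle_{\nu_n}|\le(1+2\Lambda)\|\phi_j\|_{L^\infty(D)}\,n^{-1/2}.$$
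Use Proposition 3.1(d), polarization and the law of large numbers. Up to errors $O(\delta)+o(1)$, the Gram matrix of the test functions is the identity, and their energy matrix is diagonal with entries $\mu_1^{(n)},\dots,\mu_k^{(n)}$. Hence
$$\lambda_k(\Delta_n)\le\mu_k^{(n)}+C\delta+o(1),$$
and assertion 1 follows.

**Step 3: projections.** Let $f_1,\dots,f_k$ be an orthonormal basis of the test space. Let $P$ be the projection in $L^2(\nu_n)$ onto the span of the first $k$ eigenvectors. Expansion in eigenvectors gives
$$\sum_{j\le k}G_n(f_j)\ge\sum_{j\le k}\lambda_j(\Delta_n)+\big(\lambda_{k+1}(\Delta_n)-\lambda_k(\Delta_n)\big)\sum_{j\le k}\|f_j-Pf_j\|_{\nu_n}^2.$$
By Step 2 and assertion 1,
$$\big(\mu_{k+1}^{(n)}-\mu_k^{(n)}\big)\sum_{j\le k}\|f_j-Pf_j\|_{\nu_n}^2\le C\delta+o(1)$$
in probability. After composition with $T_n$, the projection onto the test space is within $C\delta+o(1)$ of $\Pi_k^{(n)}$. All these spaces have dimension $k$, and the gap is bounded above. Letting $\delta\to0$ proves assertion 2. ∎

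### 5.2. Bounded mean degree

The next statement does not require (K4).

**Proposition 5.1.** *If $N_n$ is bounded along a subsequence, then there is $c>0$ such that, along this subsequence,*
$$\liminf\mathbb P\big(\lambda_2(\Delta_n)\le\sigma_\eta\lambda_2-c\big)>0.$$

*Proof.* Let $\phi$ be a polynomial. We claim that
$$\liminf_n\ \varepsilon\,\mathbb E|\Delta_n\phi(x_1)|\ge c_1\|\nabla\phi\|_{L^1(\nu)},\tag{5.1}$$
with $c_1>0$ independent of $\phi$.

Condition on $x_1=x$, and suppose $\xi=\nabla\phi(x)\ne0$. Then $\varepsilon\Delta_n\phi(x)=\frac2N\sum_{j\ge2}Y_j$, where
$$Y_j=\varepsilon^{-1}\eta(|x-x_j|/\varepsilon)\big(\phi(x)-\phi(x_j)\big).$$
Consider the positions $x_j=x-\varepsilon z$ with $|z|<a$ and $z\cdot\xi\ge a|\xi|/2$. They show that $\mathbb P(Y_j\ge c|\xi|)\ge c\varepsilon^d$ for large $n$. Also, $Y_j\to0$ in probability, because $t\eta(t)\to0$ at infinity. For independent copies $Y'_j$, it follows that $\mathbb P(|Y_j-Y_j'|\ge c|\xi|)\ge c\varepsilon^d$.

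The differences $Y_j-Y_j'$ are independent and symmetric. Conditioning on their absolute values gives
$$2\,\mathbb E\Big|\sum_jY_j\Big|\ge\mathbb E\Big|\sum_j(Y_j-Y_j')\Big|\ge\mathbb E\max_j|Y_j-Y_j'|\ge c|\xi|\big(1-(1-c\varepsilon^d)^{n-1}\big)\ge c|\xi|N.$$
The last inequality uses the boundedness of $N$. Fatou's lemma proves (5.1).

Let $f=\varepsilon\operatorname{sign}(\Delta_n\phi)$. Then $\mathbb EG_n(f)\le2\varepsilon^2\,\mathbb E\deg(x_1)\le4M\beta_\eta$, and for $\gamma>0$,
$$G_n(\phi-\gamma f)=G_n(\phi)-2\gamma\varepsilon\|\Delta_n\phi\|_{L^1(\nu_n)}+\gamma^2G_n(f).$$
By (3.7) and (5.1), a suitable constant $\gamma$ gives
$$\limsup\mathbb EG_n(\phi-\gamma f)\le\sigma_\eta G(\phi)-\frac{c_1^2}{4M\beta_\eta}\|\nabla\phi\|_{L^1(\nu)}^2.$$

Take $\phi$ close to $u_2$ in $H^1(D)$, with variance one under $\nu$. The right side is then at most $\sigma_\eta\lambda_2-3c$ for some small $c>0$. By Markov's inequality, $G_n(\phi-\gamma f)\le\sigma_\eta\lambda_2-2c$ with probability bounded below. The variance of $\phi-\gamma f$ under $\nu_n$ tends to one, since $|f|\le\varepsilon$. The variational formula for $\lambda_2(\Delta_n)$ completes the proof. ∎

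### 5.3. Consistency of spectral clustering

*Proof of Theorem 1.3.* The implication $1\Rightarrow2$ is trivial.

$2\Rightarrow3$. Proposition 5.1 gives $N_n\to\infty$. Given $\Lambda$, choose $k$ with $\Lambda<\sigma_\eta\lambda_k<\sigma_\eta\lambda_{k+1}$. If some degree is at most $\Lambda$, then $\mu_{k+1}^{(n)}\le\sigma_\eta\lambda_k$. By Theorem 1.2 and (S1), this event has probability tending to zero.

$3\Leftrightarrow4$. We argue along subsequences. In Case A, both conditions hold by (4.4). In Cases B and C, their equivalence follows from Lemma 4.1(i) and (iii).

$4\Rightarrow1$. Case B is excluded, and Case A is covered by (4.4). In Case C, pass to a subsequence along which, almost surely, $\min\deg\to\infty$ and the events of Lemmas 4.2 and 4.3 eventually hold for each integer $\Lambda$.

For large $n$, we may then take $q=\Lambda$ in (4.7). If $\mathcal E(f_n)$ is bounded, we obtain
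$$\limsup_n\int_Of_n^2\,d\nu_n\le C/\Lambda$$
for every $\Lambda$, with $C$ independent of $\Lambda$. Proposition 3.1(b) therefore gives compactness for $G_n$.

The liminf inequality follows from Proposition 3.1(c), since $G_n\ge G_n(\cdot\,;\mathcal C)$. The limsup inequality follows from Proposition 3.1(d) and density. Proposition 2.1 now yields (S1)–(S4). ∎

*Proof of Corollary 1.4.* If $c=\infty$, then $I_n\to0$. Otherwise, put $\rho_0=\min_{\overline D}\rho$ and $\rho_1=\min_{\partial D}\rho$. The points farther than $R_n$ from $\partial D$ contribute $n^{1-c\rho_0+o(1)}$ to $I_n$.

The remaining layer has volume $n^{-1/d+o(1)}$. In it, $\nu(B(x,R_n))\ge(\rho_1/2-o(1))\omega_dR_n^d$, because $\partial D$ is $C^1$. This bound is attained, up to an arbitrarily small relative error, at points within $R_n/\log n$ of the boundary and near a minimizer of $\rho|_{\partial D}$. Thus
$$I_n=n^{\max\{1-c\rho_0,\ 1-1/d-c\rho_1/2\}+o(1)}.$$
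If $c>c_*$, Theorem 1.3 applies. If $c<c_*$, we are in Case B, where every $\lambda_k(\Delta_n)$ tends to zero. ∎

### 5.4. A lacunary kernel

*Proof of Proposition 1.6.* Fix $1/d<\alpha<\beta<1/(d-1)$, write $g_n=\log\log n$, and put
$$e_n=n^{-1/d}g_n,\qquad r_n=n^{-1/d}\log^\alpha n,\qquad l_n=n^{-1/d}\log^\beta n.$$
For a sequence $n_k$, define
$$p_k=r_{n_k}/e_{n_k},\qquad a_k=e_{n_k}^2p_k^{-d}g_{n_k},\qquad\eta=\sum_ka_k\mathbf 1_{[0,p_k]}.$$
Let $n_k$ grow so fast that $p_k$ increases and
$$p_{k-1}\le g_{n_k},\qquad\sum_{j>k}a_j\le e_{n_k}^{d+3},\qquad\sum_ka_kp_k^{d+2}=\sum_kr_{n_k}^2g_{n_k}<\infty.$$
Then (K1)–(K3) hold. Take $\varepsilon_n=e_n$ for $n\in\{n_k\}$, and $\varepsilon_n=n^{-1/(2d)}$ otherwise. Thus $N_n\to\infty$, and the minimum degree diverges along the indices outside $\{n_k\}$.

Let $n=n_k$. Since $nr_n^d\gg\log n$, with high probability every ball of radius $r_n$ centered in $D$ contains between $cnr_n^d$ and $Cnr_n^d$ points. On $[0,r_n]$ we have $w\ge2g_n/(nr_n^d)$, so $\min\deg\ge cg_n\to\infty$. On the other hand,
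$$w(t)\le\frac{2g_n}{nr_n^d}\mathbf 1_{\{t\le r_n\}}+\frac{2e_n}n\qquad\text{for }t>e_ng_n.$$

A spherical shell of inner radius $l_n$ and width $e_ng_n$ has volume $o(n^{-1}\log n)$. It is therefore empty with probability $n^{-o(1)}$. The cube contains $n^{1-o(1)}$ disjoint such shells, and the events that they are empty are pairwise negatively correlated. By Chebyshev's inequality, one of them is empty with high probability.

Let $S$ be the set of vertices that this shell encloses. Then $cnl_n^d\le|S|\le n/2$, and at most $Cnl_n^{d-1}r_n$ points of $S$ are within $r_n$ of the shell. Hence
$$\lambda_2(\Delta_n)\le\frac{2\operatorname{cut}(S)}{|S|}\le Cg_n\frac{r_n}{l_n}+4e_n\to0.\qquad∎$$

## 6. The spectra of normalized graph Laplacians

*Proof of Theorem 1.7.* We apply Section 4 with $\theta=N$. The eigenvalues of $\overline\Delta_n$ are those of the form $G_n$ relative to $\|u\|_{\mathfrak m}^2=\int u^2\mathfrak m\,d\nu_n$.

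Put $\overline{\deg}=\deg/\mathfrak m$. By (1.3), for fixed $\Lambda$ and large $n$,
$$\overline{\deg}\le\frac{N\deg}{\eta(0)},\qquad\text{and}\qquad\overline{\deg}(x)\le\Lambda\ \Longrightarrow\ N\deg(x)\le2\eta(0)\Lambda.\tag{6.1}$$

**Step 1: the giant component.** Given $x_1=x$, the variable $\mathfrak m(x_1)$ is a sum of independent terms in $[0,\eta(0)/N]$. Its mean is bounded and tends to $\beta_\eta\rho(x)$. By Bernstein's inequality, it deviates from its mean by more than $t$ with probability at most $2e^{-cN\min\{t,t^2\}}$.

It follows that $\max\mathfrak m\le\log n$ with high probability, and that $\|\mathfrak m-\beta_\eta\rho\|_{L^d(\nu_n)}\to0$ in probability. Proposition 3.1(a) gives, uniformly over $u:\mathcal C\to\mathbb R$ and in probability,
$$\Big|\|u\|_{\mathfrak m}^2-\beta_\eta\int u^2\rho\,d\nu_n\Big|\le o(1)\big(G_n(u;\mathcal C)+\|u\|_{\nu_n}^2\big).\tag{6.2}$$

The inner product with weight $\beta_\eta\rho$ is continuous in $TL^2$ and uniformly equivalent to that of $L^2(\nu_n)$. By Proposition 3.1 and the argument of [12, Section 3.1], the eigenvalues of $G_n(\cdot\,;\mathcal C)$ relative to it converge to $\sigma_\eta\tau_j/\beta_\eta$. By (6.2) and the min-max principle, so do the eigenvalues relative to $\|\cdot\|_{\mathfrak m}$. Together with (4.4) and (6.1), this settles Case A.

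In Case B, both $\lambda_k(\overline\Delta_n)$ and $\overline\mu_k^{(n)}$ tend to zero. This follows from Lemma 4.1(ii), (6.1) and the bound $G_n(u)\le2\int u^2\,\overline{\deg}\,\mathfrak m\,d\nu_n$.

**Step 2: the critical window.** In Case C, fix $\Lambda>\sigma_\eta\tau_k/\beta_\eta+1$ and take $q=\mathfrak m\min\{\overline{\deg},\Lambda\}$. Then $q\le\log^2n$ with high probability. For a singleton $S=\{x\}$, we have $q(x)\le\operatorname{cut}(S)$.

For any other small component $S$, formula (1.3) gives
$$\sum_{x\in S}q(x)\le\Lambda\Big(\frac{\eta(0)|S|^2}N+\frac{\varepsilon^2}2\operatorname{cut}(S)\Big)\le\operatorname{cut}(S).$$
The last step uses Lemma 4.2(iii) with a constant at least $2\eta(0)\Lambda$. Thus (4.7) applies. Its error is $o(1)(G_n(u)+\|u\|_{\mathfrak m}^2)$, because $\mathfrak m\ge\eta(0)/\log^2n$. The min-max principle and Step 1 give
$$\lambda_k(\overline\Delta_n)\ge\overline\mu_k^{(n)}-o(1).$$

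For the upper bound, use the test functions of Subsection 5.1 with two changes. The polynomials now approximate the eigenfunctions for $\tau_j$, normalized in $L^2(\beta_\eta\rho^2dx)$. The vertex functions are $\chi_z=(n/\mathfrak m(z))^{1/2}\mathbf 1_{\{z\}}$, so that $\|\chi_z\|_{\mathfrak m}=1$ and $G_n(\chi_z)=\overline{\deg}(z)$.

By (6.1), the selected vertices are singleton components and satisfy $\mathfrak m(z)\asymp1/N$. The mixed terms between polynomials and vertex functions are $O(n^{-1/2})$. The mixed energy of $\chi_z$ and $\chi_{z'}$ is at most $Nw(|z-z'|)/\eta(0)$ in absolute value, which is $o(1)$ by (4.6). Hence $\lambda_k(\overline\Delta_n)\le\overline\mu_k^{(n)}+o(1)$ in probability.

**Step 3: the criterion.** As in Subsection 5.3, the first assertion shows that all eigenvalues converge to their continuum values exactly when $\min\overline{\deg}\to\infty$ in probability. By (6.1), (4.4) and Lemma 4.1, this is equivalent to $\overline I_n\to0$. ∎
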